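# Remote State Estimation with Wasserstein–Rényi Posterior-Based Triggers: Uniqueness, Exact Estimators and Stability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies remote estimation of a linear Gaussian system with nondegenerate noises under a posterior-based stochastic event trigger. Such a trigger depends on the posterior that its own silence produces, so it is defined by a self-consistency equation. Hu, Chen, Wang and Yu solved this equation for a two-moment form of the Wasserstein distance. We solve it, over all probability laws, for nonnegative combinations of the squared Wasserstein distance, both Kullback–Leibler divergences, and Rényi divergences of the transmitted posterior from the silent one, with weights of finite mass and finite mean order. The solution is unique and Gaussian, and it gives an exact Kalman-like estimator. For a single Rényi divergence in the opposite direction, we determine exactly which orders and weights give uniqueness for all systems. For detectable systems, we prove covariance bounds without a rank condition when the Wasserstein weight is positive definite, and a necessary and sufficient boundedness condition when it is zero. The estimator is also extended to multiple sensors with correlated noises under a priority rule.

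## I. Introduction

A battery-powered sensor can afford to transmit only part of its data. Event-triggered schedules choose that part online, so even a missing packet carries information. Whether the estimator can use this information exactly depends on the trigger.

Deterministic thresholds truncate the innovation density and usually lead to approximate estimators [2]. This family includes triggers based on the Kullback–Leibler (KL) divergence between an updated density and a predicted one [3], [4]. Han et al. [5] showed that a stochastic event-triggered (SET) mechanism with a Gaussian-shaped silence probability admits an exact minimum mean square error (MMSE) estimator. A multi-sensor version appears in [6], and other shapes are examined in [7]. In [5]–[7] the shape is prescribed in advance.

The closest work is that of Hu, Chen, Wang and Yu [1]. They proposed to measure the value of a measurement by a discrepancy between the posteriors with and without its transmission. Their main theorem gives the exact estimator when the discrepancy is the Gaussian formula for the Wasserstein distance, evaluated at the first two moments. They note that the resulting trigger agrees with the true Wasserstein trigger. Three restrictions remain:

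- The proof uses a discrepancy that is quadratic in the measurement, whatever the silent posterior is. For KL and Rényi divergences, the shape of the trigger generally depends on the entire unknown density.
- Their boundedness theorem needs a measurement matrix of full row rank.
- Multiple sensors, with their priorities and correlations, are left as future work.

The contributions of this paper are the following.

1. For the Wasserstein–Rényi family (6), the self-consistency equation has exactly one solution among all laws. It is Gaussian, and the MMSE estimator is explicit (Theorem 1). The estimator of [1] is a special case.
2. For a single Rényi divergence of finite order, uniqueness for all systems is decided for each direction, order and weight. In the exceptional range, scalar systems with a large signal-to-noise ratio have a continuum of non-Gaussian solutions (Theorem 2).
3. For detectable systems, the rank condition of [1] is removed. Without the Wasserstein term, an exact threshold for uniform boundedness appears, although all moments of the covariance stay bounded on both sides of it (Theorem 3).
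4. Uniqueness and the exact estimator extend to sensors with correlated noises that decide simultaneously under a priority rule (Theorem 4).

Several ingredients have precedents. In the KL case, the self-consistency equation resembles the information bottleneck equations [8]. The Gaussian result of [9] concerns optimizers of that problem, whereas here all solutions must be found. Propagating curvature bounds through a fixed-point equation is a technique from entropic optimal transport [10], [11]. In Theorem 1 we use it for one side only and complete the proof with a growth estimate. The threshold in Theorem 3 is that of the modified Riccati equation of [12].

**Notations:** $\|x\|_X^2=x^TXx$, and $\|X\|$ is the spectral norm. Matrix inequalities are in the semidefinite order. A scalar function acts on a symmetric matrix through its eigenvalues. $\phi_P$ is the probability density function (PDF) of $\mathcal N(0,P)$, and $*$ denotes convolution. The letter $c$ denotes finite constants that may change from line to line. For a scalar random variable $y$,
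$$\mathcal M_t[y]=t^{-1}\ln\mathbb E[e^{ty}]\quad(t\ne0),\qquad \mathcal M_0[y]=\mathbb E[y].$$
This mean is nondecreasing in $y$ and in $t$, and $\mathcal M_t[y+c]=\mathcal M_t[y]+c$.

## II. Problem Formulation

### A. Wasserstein Distance and Rényi Divergence

For $\Gamma\ge0$, let $\mathcal W_\Gamma^2(\mu,\nu)$ be the infimum of $\mathbb E\|x-y\|_\Gamma^2$ over couplings of $\mu$ and $\nu$. Suppose the laws have finite second moments, with means $\bar\mu,\bar\nu$ and centered versions $\mu^c,\nu^c$. Expanding the square gives
$$\mathcal W_\Gamma^2(\mu,\nu)=\|\bar\mu-\bar\nu\|_\Gamma^2+\mathcal W_\Gamma^2(\mu^c,\nu^c).\tag{1}$$

The Rényi divergence of order $\alpha\in(0,\infty)$ is
$$\mathcal R_\alpha(\nu\|\mu)=\frac1{\alpha-1}\ln\int\nu^\alpha\mu^{1-\alpha},\qquad \mathcal R_1(\nu\|\mu)=\int\nu\ln\frac\nu\mu.\tag{2}$$
It is nonnegative, invariant under invertible affine maps, and additive over independent coordinates [13].

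### B. System Description

The system is
$$x_k=Ax_{k-1}+w_{k-1},\qquad z_k=Cx_k+v_k,\tag{3}$$
with $x_k\in\mathbb R^n$ and $z_k\in\mathbb R^m$. The variables $x_0\sim\mathcal N(x_{0|0},P_{0|0})$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent, and $P_{0|0},Q,R>0$. The rank of $C$ is arbitrary.

Write $\varsigma_k=1$ if $z_k$ is sent and $\varsigma_k=0$ otherwise. The estimator knows $\mathcal I_{1:k}=\{\varsigma_j,\varsigma_jz_j:j\le k\}$, and reliable feedback makes its prediction available to the sensor. The conditional mean and covariance of $x_k$ given $\mathcal I_{1:j}$ are $x_{k|j}$ and $P_{k|j}$. The innovation is $\varepsilon_k=z_k-Cx_{k|k-1}$.

### C. Posterior-Based SET Mechanism

Let $\nu_z=p(x_k\mid z_k=z,\mathcal I_{1:k-1})$, and let $\mu$ be a candidate for the posterior after silence. Given a discrepancy $d$ with values in $[0,\infty]$, the mechanism of [1] is
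$$\varsigma_k=0\iff\vartheta_k\le\varphi_\mu(z_k),\qquad\varphi_\mu(z)=\exp\{-\tfrac12d(\mu,\nu_z)\}.\tag{4}$$
The thresholds $\vartheta_k$ are uniform on $[0,1]$ and independent of each other and of the system.

We call $\mu$ *self-consistent* if silence has positive probability and Bayes' rule returns $\mu$:
$$\mu=\frac{\mathbb E[\varphi_\mu(z_k)\nu_{z_k}\mid\mathcal I_{1:k-1}]}{\mathbb E[\varphi_\mu(z_k)\mid\mathcal I_{1:k-1}]}.\tag{5}$$
No parametric form or symmetry is imposed on $\mu$.

Our main family of discrepancies is
$$d(\mu,\nu)=\mathcal W^2_\Gamma(\mu,\nu)+2b\,\mathcal R_1(\mu\|\nu)+2\int\mathcal R_\alpha(\nu\|\mu)\,\omega(d\alpha).\tag{6}$$
Here $\Gamma\ge0$, $b\ge0$, and $\omega$ is a nonnegative measure on $(0,\infty)$ with $\int(1+\alpha)\,\omega(d\alpha)<\infty$. For $0<\alpha<1$ we have $\mathcal R_\alpha(\mu\|\nu)=\frac\alpha{1-\alpha}\mathcal R_{1-\alpha}(\nu\|\mu)$. Thus the only Rényi divergences of finite order missing from (6) are $\mathcal R_\alpha(\mu\|\nu)$ with $\alpha>1$, which are treated separately.

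Three problems are addressed below:

- Find all solutions of (5) and the corresponding MMSE estimator.
- Determine when the error covariance is bounded.
- Extend the mechanism to several sensors.

## III. Main Results

We first state five lemmas, which are proved in the Appendix. Lemma 3 is the central one.

**Lemma 1:** Let $\zeta$ be a nondegenerate Gaussian vector, $L$ a matrix and $t\in\mathbb R$. If $f$ is convex (concave), then so is $u\mapsto\mathcal M_t[f(Lu+\zeta)]$. Convex functions may take the value $+\infty$, and concave ones $-\infty$.

For a PDF $q$ on $\mathbb R^r$ and a diagonal matrix $X$, define
$$n_u=\phi_I(\cdot-u),\qquad f_X=\ln\frac q{\phi_X}\ \ (X>0),\qquad g_X=\ln\frac{q*\phi_I}{\phi_{I+X}}\ \ (X\ge0).$$
Put $B=X(I+X)^{-1}$ and, when $I+aX>0$, put $V_a=(I+X)(I+aX)^{-1}$. Let $\xi\sim\mathcal N(0,B)$ and $\eta_a\sim\mathcal N(0,V_a)$ be independent.

**Lemma 2:** The function $g_0$ is finite and convex. For $X>0$,
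$$g_X(y)=\mathcal M_1[f_X(By+\xi)].\tag{7}$$
For $X\ge0$ and $\alpha>0$,
$$\mathcal R_\alpha(n_u\|q*\phi_I)=\rho_\alpha(X)+\tfrac\alpha2\|u\|^2_{(I+\alpha X)^{-1}}-\mathcal M_{1-\alpha}[g_X(\alpha V_\alpha u+\eta_\alpha)],\tag{8}$$
where $\rho_\alpha(X)=\mathcal R_\alpha(\phi_I\|\phi_{I+X})\le\frac12\ln\mathrm{Det}(I+X)$. For $\gamma=\alpha-1>0$ and $0\le X<\gamma^{-1}I$,
$$\mathcal R_\alpha(q*\phi_I\|n_u)=c+\tfrac\alpha2\|u\|^2_{(I-\gamma X)^{-1}}+\tfrac\alpha\gamma\mathcal M_\alpha[g_X(-\gamma V_{-\gamma}u+\eta_{-\gamma})],\tag{9}$$
where $c$ does not depend on $u$.

**Lemma 3:** Let $H=\mathrm{diag}(h_i)>0$ and let $\omega$ be as in (6). Exactly one PDF satisfies
$$q(u)\propto\exp\Big\{-\tfrac12\|u\|_H^2-\int\mathcal R_\alpha(n_u\|q*\phi_I)\,\omega(d\alpha)\Big\}.\tag{10}$$
It is $\phi_D$, where $D=\mathrm{diag}(\delta_i)>0$ and $h_i\delta_i+\int\frac{\alpha\delta_i}{1+\alpha\delta_i}\,\omega(d\alpha)=1$.

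**Lemma 4:** Fix $s\in(0,\frac12]$, $t>0$ and $\zeta\sim\mathcal N(0,v)$ with $v>0$. Let $\mathcal C(\tau,a)$ consist of the locally Lipschitz $f:\mathbb R\to\mathbb R$ with $|f'(w)-\tau|w|^s|\le a$ almost everywhere. There is $c=c(s,t,v)$ such that, for $\tau\in[0,1]$ and $a\in[0,2]$, the map $f\mapsto\mathcal M_t[f(\cdot+\zeta)]$ sends $\mathcal C(\tau,a)$ into $\mathcal C(\tau,a+c\tau)$.

**Lemma 5:** If $(C,A)$ is detectable, there are a norm $|\cdot|_*$ on symmetric matrices and $\theta<1$ with the following property. For each $c_0$ there is $c$ such that $0\le P'\le P$ and $\mathrm{Tr}(CP'C^T)\le c_0$ imply $|AP'A^T+Q|_*\le\theta|P|_*+c$.

### A. MMSE Estimator Design

The divergence terms enter the estimator through one scalar function. Define
$$\chi(\delta)=b\delta+\int\frac{\alpha\delta}{1+\alpha\delta}\,\omega(d\alpha).\tag{11}$$
For $\sigma>0$, let $\psi(\sigma)\in(0,\sigma]$ be the unique positive root $\delta$ of $\delta/\sigma+\chi(\delta)=1$. Set $\psi(0)=0$.

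**Theorem 1:** Consider the system (3) with the mechanism (4) and the discrepancy (6). At every time, (5) has exactly one solution. The posterior $p(x_k\mid\mathcal I_{1:k})$ is Gaussian, and
$$x_{k|k-1}=Ax_{k-1|k-1},\qquad P_{k|k-1}=AP_{k-1|k-1}A^T+Q,\tag{12}$$
$$S_k=CP_{k|k-1}C^T+R,\qquad K_k=P_{k|k-1}C^TS_k^{-1},\qquad P^1_k=(I-K_kC)P_{k|k-1},\tag{13}$$
$$N_k=K_k(S_k^{-1}+K_k^T\Gamma K_k)^{-1}K_k^T,\tag{14}$$
$$\Delta_k=T_k\,\psi(T_k^{-1}N_kT_k^{-1})\,T_k,\qquad T_k=(P_k^1)^{1/2},\tag{15}$$
$$x_{k|k}=x_{k|k-1}+\varsigma_kK_k\varepsilon_k,\qquad P_{k|k}=P_k^1+(1-\varsigma_k)\Delta_k.\tag{16}$$
The silence probability given $z_k$ and $\mathcal I_{1:k-1}$ is $\exp\{-\frac12(\|\varepsilon_k\|^2_{Y_k}+\varrho_k)\}$, where $\varrho_k=d(\phi_{P_k^1+\Delta_k},\phi_{P_k^1})$ and
$$Y_k=K_k^T\Big[\Gamma+b(P_k^1)^{-1}+\int\alpha(P_k^1+\alpha\Delta_k)^{-1}\omega(d\alpha)\Big]K_k.\tag{17}$$

**Proof:** We use induction on $k$. A Gaussian posterior at time $k-1$ gives a Gaussian prior with moments (12). Condition on $\mathcal I_{1:k-1}$ and drop the time index. Given $z$, the decision is independent of $x$. Hence the posterior after a transmission is $\nu_z=\mathcal N(x_{k|k-1}+K\varepsilon,P^1)$. It remains to solve (5).

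If $K=0$, then $\nu_z$ does not depend on $z$, so $\mu=\nu_z$ and all formulas hold. Suppose $r=\operatorname{rank}K\ge1$. Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the range of $T^{-1}K$, and put
$$F=U^TT^{-1}K,\qquad u=F\varepsilon,\qquad\Sigma=FSF^T>0,\qquad G=U^TT\Gamma TU.$$
Then $K=TUF$ and $u\sim\mathcal N(0,\Sigma)$. Rotate the basis so that $\Sigma^{-1}+G$ is diagonal. The identity $(S^{-1}+F^TGF)SF^T=F^T(I+G\Sigma)$ gives
$$T^{-1}NT^{-1}=U(\Sigma^{-1}+G)^{-1}U^T.\tag{18}$$

The law $\nu_z$ depends on $z$ only through $u$. A solution $\mu$ of (5) is therefore the mixture of these laws with the mixing PDF $q\propto\varphi_\mu\phi_\Sigma$. Since $\varphi_\mu\le1$, this PDF has finite moments. Denote its mean by $\bar u$.

In the coordinates $T^{-1}(x-x_{k|k-1})$, the laws $\nu_z$ and $\mu$ have the factors $n_u$ and $q*\phi_I$ on the range of $U$. They share an independent standard Gaussian factor on its orthogonal complement, which contributes nothing to the divergences. By (1) and the formula for $\ln n_u$,
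$$\mathcal W_\Gamma^2(\mu,\nu_z)+2b\,\mathcal R_1(\mu\|\nu_z)=\|u-\bar u\|^2_{G+bI}+c.$$
The constant is finite, since $q$ has a finite second moment and, by convexity, $\mathcal R_1(q*\phi_I\|n_u)\le\frac12\int\|u'-u\|^2q(u')\,du'$. Thus self-consistency amounts to
$$q(u)\propto\exp\Big\{-\tfrac12\|u-u_0\|_H^2-\int\mathcal R_\alpha(n_u\|q*\phi_I)\,\omega(d\alpha)\Big\},\tag{19}$$
where $H=\Sigma^{-1}+G+bI$ and $u_0=H^{-1}(G+bI)\bar u$.

By translation invariance, $q(\cdot+u_0)$ solves (10). Lemma 3 gives $q=\phi_D(\cdot-u_0)$ with $D=\psi((\Sigma^{-1}+G)^{-1})$. In particular $\bar u=u_0$. This means $\Sigma^{-1}\bar u=0$, so $q=\phi_D$. Conversely, $\phi_D$ has mean zero and solves (19) by Lemma 3.

The unique silent posterior therefore has mean $x_{k|k-1}$ and covariance $P^1+TUDU^TT$. By (18), this covariance is $P^1+\Delta$. Finally, (8) with $X=D$ and $g_D=0$ gives (17). $\square$

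**Remark 1:** If $b=0$ and $\omega=0$, then $\psi(\sigma)=\sigma$ and $\Delta_k=N_k$, which is the estimator of [1, Theorem 1]. In that case, (1) is the only extra fact needed to pass from moments to arbitrary laws. The substance of Theorem 1 lies in the case $\omega\ne0$. In all cases, Gaussian integration gives
$$\Pr(\varsigma_k=1\mid\mathcal I_{1:k-1})=1-e^{-\varrho_k/2}\,\mathrm{Det}(I+S_kY_k)^{-1/2}.$$

Uniqueness is not automatic. The Rényi divergences outside (6) have an exact threshold.

**Theorem 2:** Consider (3) and (4) with $d(\mu,\nu)=2\beta\,\mathcal R_\alpha(\mu\|\nu)$, where $1<\alpha<\infty$ and $\beta>0$. Put $\gamma=\alpha-1$ and $\kappa=\alpha\beta/\gamma$.

1) If $\kappa\ge1$, then (5) has exactly one solution at every time, and it is Gaussian. The estimator is (12)–(16) with $\Gamma=0$ and $\chi(\delta)=\alpha\beta\delta/(1-\gamma\delta)$, the root $\psi(\sigma)$ being taken in $(0,1/\gamma)$.

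2) If $\kappa<1$, $n=m=1$ and
$$\frac{C^2P_{1|0}}R\ge\frac1{\gamma(1-\kappa^{1/3})},$$
then at $k=1$ equation (5) has a Gaussian solution and a continuum of non-Gaussian solutions.

**Proof:** Use the coordinates of the preceding proof with $G=0$ and $H=\Sigma^{-1}$. For diagonal $0\le X<\gamma^{-1}I$, let
$$\Psi(X)=\big(H+\alpha\beta(I-\gamma X)^{-1}\big)^{-1}.$$
By (9), for any such $X$, self-consistency is equivalent to
$$f_{\Psi(X)}(u)=c-\kappa\,\mathcal M_\alpha[g_X(-\gamma V_{-\gamma}u+\eta_{-\gamma})].\tag{20}$$
Each diagonal entry of $\Psi$ decreases from a positive value to zero on $[0,1/\gamma)$. So $\Psi$ has a unique fixed point $D$, and $q=\phi_D$ is a solution. With $\Lambda=\gamma D(I-\gamma D)^{-1}$, the fixed-point equation reads
$$HD+\kappa\Lambda=I.\tag{21}$$

1) Consider one diagonal entry, with $h$ the corresponding entry of $H$. We have $\Psi(0)<1/(\alpha\beta)\le1/\gamma$. On the invariant compact interval $[0,\Psi(0)]$,
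$$|\Psi'(x)|=\frac{\alpha\beta\gamma}{(h(1-\gamma x)+\alpha\beta)^2}<\frac1\kappa\le1.$$
Hence $X_j=\Psi^j(0)$ converges to $D$.

Let $q$ be any solution. Since $g_0$ is convex, Lemma 1, (7) and (20) show that $f_{X_j}$ is concave for odd $j$ and convex for even $j\ge2$. The function $g_{X_1}$ is finite and concave, so (20) with $X=X_1$ also shows that $q>0$ everywhere. Passing to the limit, $f_D$ is both convex and concave, hence affine. By (7) and (20) with $X=D$, its gradient $p$ satisfies $p=\kappa\Lambda p$. Then (21) gives $p=0$, so $q=\phi_D$. Induction on $k$ proceeds as in Theorem 1.

2) All quantities are now scalars, and $\Sigma=C^2P_{1|0}/R$. Since $0<D<1/\gamma$, (21) gives $\kappa^{1/3}<\kappa\Lambda<1$. Thus $\kappa\Lambda<1<\kappa\Lambda^{3/2}$, and there is $s\in(0,\frac12)$ with
$$\kappa\Lambda^{1+s}=1.\tag{22}$$

Take $X=D$. Given $f$, obtain $\tilde f$ by applying the map of Lemma 4 first with $(t,v)=(1,B)$ and then with $(t,v)=(\alpha,B^2V_{-\gamma})$. By (7), equation (20) becomes
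$$f=c+\mathcal Ff,\qquad(\mathcal Ff)(u)=-\kappa\tilde f(-\Lambda u).$$
For all sufficiently small $\tau>0$ and all $f\in\mathcal C(\tau,1)$, Lemma 4 gives $\tilde f\in\mathcal C(\tau,1+c\tau)$. By (22), again for small $\tau$,
$$\big|(\mathcal Ff)'(u)-\tau|u|^s\big|=\kappa\Lambda\,\big|\tilde f'(-\Lambda u)-\tau|\Lambda u|^s\big|\le\kappa\Lambda(1+c\tau)\le1.$$

Therefore $f\mapsto\mathcal Ff-(\mathcal Ff)(0)$ maps the set $\{f\in\mathcal C(\tau,1):f(0)=0\}$ into itself. This set is nonempty and convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence. Its members satisfy $|f(u)|\le|u|+|u|^{1+s}$, so dominated convergence and local equicontinuity show that the map is continuous.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Let $f^\tau$ be such a point. Then $q^\tau\propto\phi_De^{f^\tau}$ is a PDF and solves (20). Moreover,
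$$\lim_{u\to+\infty}\frac{f^\tau(u)}{u^{1+s}}=\frac{\tau}{1+s}.$$
So the $q^\tau$ are pairwise distinct and non-Gaussian. Taking characteristic functions shows that the same holds for the silent posteriors $q^\tau*\phi_1$. $\square$

**Remark 2:** Theorems 1 and 2 classify the triggers built from one Rényi divergence of finite order $\alpha$ with coefficient $2\beta>0$. Uniqueness holds for all systems (3) except when the silent posterior is the first argument, $\alpha>1$, and $\beta<1-1/\alpha$.

### B. Performance Analysis

We call the covariance *uniformly bounded* if $P_{k|k-1}\le\bar P$ almost surely for all $k$, with $\bar P$ deterministic. Define
$$\mathcal G_W(X)=AXA^T+W-AXC^T(CXC^T+R)^{-1}CXA^T.$$
This map is monotone in $X$. Its iterates converge from every $X\ge0$ when $(C,A)$ is detectable and $W>0$ [14].

**Theorem 3:** In the setting of Theorem 1, let $(C,A)$ be detectable.

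1) If $\Gamma>0$, then
$$\mathcal G_Q^{k-1}(P_{1|0})\le P_{k|k-1}\le\mathcal G^{k-1}_{Q+A\Gamma^{-1}A^T}(P_{1|0}),\tag{23}$$
and both bounds converge.

2) Let $\Gamma=0$ and $\beta_*=\min\{1,\lim_{\delta\to\infty}\chi(\delta)\}>0$. The covariance is uniformly bounded if and only if there are $L$ and $X>0$ with
$$X>(1-\beta_*)AXA^T+\beta_*(A-LC)X(A-LC)^T.\tag{24}$$

3) If $b>0$ or $\omega\ne0$, then $\sup_k\mathbb E\|P_{k|k-1}\|^p<\infty$ for every $\Gamma\ge0$ and every $p\ge1$.

**Proof:** Write $P=P_{k|k-1}$ and $P^0=P^1+\Delta$. Since $0\le\psi(\sigma)\le\sigma$, we have $0\le\Delta\le N\le KSK^T$. Hence $P^1\le P_{k|k}\le P^0\le P$.

1) With $Z=\Gamma^{1/2}KS^{1/2}$,
$$\Gamma^{1/2}N\Gamma^{1/2}=Z(I+Z^TZ)^{-1}Z^T\le I.$$
Thus $\Delta\le\Gamma^{-1}$. Since $P_{k+1|k}=\mathcal G_Q(P)+(1-\varsigma_k)A\Delta A^T$, induction gives (23).

2) For $t\ge1$, let $P^{[t]}=(P^{-1}+t^{-1}\Omega)^{-1}$ with $\Omega=C^TR^{-1}C$. Completing the square gives, for every $L$,
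$$AP^{[t]}A^T\le(A-LC)P(A-LC)^T+tLRL^T,\tag{25}$$
with equality at $L=APC^T(CPC^T+tR)^{-1}$.

Put $M=T^{-1}NT^{-1}$. As $\Gamma=0$, we have $T^{-1}PT^{-1}=I+M$ and $T\Omega T=M(I+M)^{-1}$. On an eigenvector of $M$ with eigenvalue $\sigma>0$, the matrices $T^{-1}(P-P^0)T^{-1}$ and $T^{-1}(P-P^{[t]})T^{-1}$ therefore act as the scalars
$$\sigma\iota(\sigma)\quad\text{and}\quad\sigma\frac{1+\sigma}{t+\sigma},\qquad\text{where }\iota(\sigma)=1-\frac{\psi(\sigma)}\sigma=\chi(\psi(\sigma)).\tag{26}$$
Both matrices vanish on the kernel of $M$.

The function $\psi$ is increasing, so $\iota$ is positive and nondecreasing. The two expressions for $\iota$ show that $\iota\le\beta_*$. If $\psi$ is bounded, then $\iota(\sigma)\to1$ as $\sigma\to\infty$. Otherwise $\iota(\sigma)\to\chi(\infty)$. In both cases the limit is $\beta_*$.

*Necessity.* By (26) with $t=1$, we have $P^0\ge(1-\beta_*)P+\beta_*P^1$. Let
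$$\mathcal H(X)=(1-\beta_*)(AXA^T+Q)+\beta_*\mathcal G_Q(X).$$
The event $\varsigma_1=\dots=\varsigma_{k-1}=0$ has positive probability, and on it $P_{k|k-1}\ge\mathcal H^{k-1}(Q)$. The sequence $\mathcal H^j(Q)$ is nondecreasing. Under uniform boundedness it converges to some $X=\mathcal H(X)\ge Q>0$. The equality case of (25), with $P=X$ and $t=1$, then gives (24).

*Sufficiency.* Since (24) is strict, there are $\beta'\in(0,\beta_*)$ and $\theta<1$ such that the order-preserving linear map
$$\mathcal L(Z)=(1-\beta')AZA^T+\beta'(A-LC)Z(A-LC)^T$$
satisfies $\mathcal L(X)\le\theta X$.

The matrix $M$ is similar to $P\Omega$, so it has the eigenvalues of $\Omega^{1/2}P\Omega^{1/2}$. This matrix dominates $\Omega^{1/2}Q\Omega^{1/2}$ and has the same rank. Hence the nonzero eigenvalues of $M$ are at least some fixed $\sigma_0>0$.

Choose $\sigma_1\ge\sigma_0$ with $\iota(\sigma_1)\ge\beta'$, and put $t=(1+\sigma_1)/\iota(\sigma_0)\ge1$. Treating $\sigma\le\sigma_1$ and $\sigma\ge\sigma_1$ separately gives
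$$\iota(\sigma)\ge\beta'\frac{1+\sigma}{t+\sigma}\qquad(\sigma\ge\sigma_0).$$
By (26), $P^0\le(1-\beta')P+\beta'P^{[t]}$. By (25), $P_{k+1|k}\le\mathcal L(P_{k|k-1})+Q+tLRL^T$. Iterating this inequality gives uniform boundedness.

3) Let $\delta_k=\|T_k^{-1}\Delta_kT_k^{-1}\|$. Additivity and nonnegativity of the divergences give
$$\varrho_k\ge b\big(\delta_k-\ln(1+\delta_k)\big)+2\int\rho_\alpha(\delta_k)\,\omega(d\alpha).$$
By the formula in Appendix B, $\rho_\alpha(\delta)\to\infty$ as $\delta\to\infty$ for each $\alpha$. By Fatou's lemma, the right side above tends to infinity with $\delta_k$. Also, the conditional probability of silence is at most $e^{-\varrho_k/2}$. So for each $\epsilon>0$ there is $\bar\delta$ such that the event $\mathcal B_k=\{\varsigma_k=0,\ \delta_k>\bar\delta\}$ satisfies $\Pr(\mathcal B_k\mid\mathcal I_{1:k-1})\le\epsilon$.

Outside $\mathcal B_k$, we have $P_{k|k}\le(1+\bar\delta)P_k^1$. Hence $CP_{k|k}C^T\le(1+\bar\delta)R$, and Lemma 5 applies. On $\mathcal B_k$ we use $P_{k|k}\le P$. With $y_k=|P_{k|k-1}|_*$, this gives
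$$y_{k+1}\le\theta y_k+a\,y_k\mathbf 1_{\mathcal B_k}+c,$$
where $\theta<1$ and $a$ do not depend on $\epsilon$. Since $y_k$ is determined by $\mathcal I_{1:k-1}$, Minkowski's inequality yields
$$(\mathbb Ey_{k+1}^p)^{1/p}\le(\theta+a\epsilon^{1/p})(\mathbb Ey_k^p)^{1/p}+c.$$
Choosing $\epsilon$ with $\theta+a\epsilon^{1/p}<1$ proves the claim. $\square$

**Remark 3:** Part 1) applies to the trigger of [1] and removes the rank assumption from the boundedness result of [1, Theorem 2]. We do not claim that (23) is tighter when both bounds apply. Condition (24) is the one found in [12] for the modified Riccati equation with packet arrival probability $\beta_*$. For $\beta_*=1$ it reduces to detectability.

### C. Multi-Sensor Extension

Partition $z_k$ into $z_k^1,\dots,z_k^\ell$, with matching blocks $C_i$ and $\varepsilon_k^i$. The joint noise covariance $R>0$ need not be block diagonal. Sensor $i$ knows $z_k^i$ and the fed-back prediction $(x_{k|k-1},P_{k|k-1})$, and it has its own independent threshold. All sensors decide simultaneously.

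Order the sensors by priority, and let $\mathcal E^i=\{\varsigma_k^1=\dots=\varsigma_k^i=0\}$, with $\mathcal E^0$ the sure event. Sensor $i$ evaluates its measurement as if all sensors of higher priority were silent. That is, it uses (4) with
$$\nu_z^i=p(x_k\mid z_k^i=z,\mathcal E^{i-1},\mathcal I_{1:k-1}),$$
and self-consistency means $\mu^i=p(x_k\mid\mathcal E^i,\mathcal I_{1:k-1})$, with $\mathcal E^i$ of positive probability. No sensor needs to hear the current decisions of the others.

**Theorem 4:** For this priority rule with the discrepancy (6), there is exactly one self-consistent family $(\mu^1,\dots,\mu^\ell)$ at every time. Sensor $i$ is silent with probability $\exp\{-\frac12(\|\varepsilon_k^i\|^2_{Y_k^i}+\varrho_k^i)\}$, with $Y_k^i\ge0$ and $\varrho_k^i$ computed in the proof. Put
$$E=\mathrm{diag}\{(1-\varsigma_k^i)I\},\qquad O=\mathrm{diag}\{\varsigma_k^iI+(1-\varsigma_k^i)(Y_k^i)^{1/2}\},$$
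and $\bar K=P_{k|k-1}C^TO(OS_kO+E)^{-1}$. The fused posterior is Gaussian, with
$$x_{k|k}=x_{k|k-1}+\bar K(I-E)\varepsilon_k,\qquad P_{k|k}=(I-\bar KOC)P_{k|k-1}.\tag{27}$$
If $\Gamma>0$ and the stacked pair $(C,A)$ is detectable, the covariance is uniformly bounded.

**Proof:** Assume inductively that the prior is Gaussian, and condition on $\mathcal I_{1:k-1}$. Let $\Pi^0>0$ be the covariance of $(x_k-x_{k|k-1},\varepsilon_k)$. Suppose that this vector has the law $\mathcal N(0,\Pi^{i-1})$ given $\mathcal E^{i-1}$, with $\Pi^{i-1}>0$.

The one-step argument in Theorem 1 uses only that the state error and the innovation form a centered nondegenerate Gaussian pair. It therefore applies to sensor $i$ with
$$S=\Pi^{i-1}_{ii},\qquad K=\Pi^{i-1}_{xi}S^{-1},\qquad P^1=\Pi_{xx}^{i-1}-KSK^T.$$
It determines $\mu^i$ uniquely, and the formulas of Theorem 1 give $Y_k^i$ and $\varrho_k^i$. Conditioning on the silence of sensor $i$ adds $Y_k^i$ to its diagonal block of the precision matrix. This defines $\Pi^i\le\Pi^{i-1}$ and completes the induction on $i$.

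In Bayes' rule for the fused posterior, the decision factor of a transmitting sensor depends only on received data, so it cancels. The factor of a silent sensor is proportional to the likelihood of observing zero when $(Y_k^i)^{1/2}\varepsilon_k^i$ is measured in independent standard Gaussian noise, as in [5], [6]. Gaussian conditioning gives (27). The matrix $OS_kO+E$ is invertible because $O$ and $E$ have no common nonzero null vector.

Let $\Gamma>0$. An exact observation of $\varepsilon_k^j$ is at least as informative as the noisy one, so $P_{k|k}\le\Pi^\ell_{xx}\le\Pi_{xx}^i$ for each $i$. At step $i$, the proof of Theorem 3, part 1), gives $\Pi^i_{xx}\le P^1+\Gamma^{-1}$. Moreover,
$$C_iP^1C_i^T=\mathrm{Cov}(v_k^i\mid z_k^i,\mathcal E^{i-1})\le\mathrm{Cov}(v_k^i\mid\mathcal E^{i-1})\le R_{ii},$$
where the last step uses $\Pi^{i-1}\le\Pi^0$. Summing over $i$ gives $\mathrm{Tr}(CP_{k|k}C^T)\le\mathrm{Tr}(R+C\Gamma^{-1}C^T)$. Lemma 5 now gives uniform boundedness. $\square$

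## IV. Examples

The following examples are exact calculations for a scalar system with $C=R=1$.

### A. A KL Trigger

Let $d=2\beta\,\mathcal R_1(\nu\|\mu)$. Then
$$\psi(\sigma)=\tfrac12\Big[(1-\beta)\sigma-1+\sqrt{((1-\beta)\sigma-1)^2+4\sigma}\Big].$$
For $\beta=1$ and $P_{k|k-1}=6$, Theorem 1 gives $\psi(6)=2$, $P_k^1=6/7$, $Y_k=2/7$ and the silent covariance $18/7$. As a check, Bayes' rule for this trigger gives $\big(\frac16+\frac1{1+7/2}\big)^{-1}=\frac{18}7$.

For $A=2$, Theorem 3 shows that the covariance is uniformly bounded exactly when $\beta>3/4$. All its moments are bounded for every $\beta>0$.

### B. A Trigger with Many Solutions

Let $d=2\beta\,\mathcal R_2(\mu\|\nu)$. By Theorem 2, the solution is unique for $\beta\ge1/2$. For $\beta=1/16$ and $P_{1|0}\ge2$, there is a continuum of non-Gaussian solutions. A sensor and an estimator that solve (5) separately could then adopt different ones. Exchanging the two arguments of $\mathcal R_2$ restores uniqueness for every $\beta$, by Theorem 1.

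## V. Conclusion

For linear Gaussian systems and the family (6), self-consistency alone forces the silent posterior to be Gaussian. This extends the exact estimator of [1] to divergences that depend on the whole posterior density. We also located the boundary of uniqueness for single Rényi divergences, obtained stability results without a rank condition, and treated correlated sensors under a priority rule.

We have not shown that one member of (6) gives a smaller error than another at equal communication rates. Choosing $(\Gamma,b,\omega)$ and the sensor order optimally is left open, as is an exact uniform boundedness criterion for singular nonzero $\Gamma$.

## Appendix

### A. Proof of Lemma 1

Let $f$ be convex. The claim follows from linearity for $t=0$ and from Hölder's inequality for $t>0$. For $t<0$, the product of $e^{tf(Lu+\zeta)}$ and the Gaussian density is jointly log-concave in $(u,\zeta)$. Prékopa's theorem [15] states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. Taking the logarithm and dividing by $t<0$ gives convexity. The concave case follows from $\mathcal M_t[-y]=-\mathcal M_{-t}[y]$. $\square$

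### B. Proof of Lemma 2

The function $g_0(y)=\ln\int e^{u^Ty-\|u\|^2/2}q(u)\,du$ is finite, and it is convex by Hölder's inequality. The factorization $\phi_X(u)\phi_I(y-u)=\phi_{I+X}(y)\phi_B(u-By)$ gives (7).

If $I+aX>0$, completing the square gives
$$n_u^a\,\phi_{I+X}^{1-a}=\frac{\mathrm{Det}(I+X)^{a/2}}{\mathrm{Det}(I+aX)^{1/2}}\exp\Big\{\frac{a(a-1)}2\|u\|^2_{(I+aX)^{-1}}\Big\}\,\phi_{V_a}(\cdot-aV_au).$$
Substitute $q*\phi_I=e^{g_X}\phi_{I+X}$ into (2). The choice $a=\alpha\ne1$ gives (8), and $a=-\gamma$ gives (9). For $\alpha=1$, (8) follows by splitting the logarithm.

The bound on $\rho_\alpha$ holds because $\phi_I/\phi_{I+X}\le\mathrm{Det}(I+X)^{1/2}$. In the scalar case,
$$\rho_\alpha(\delta)=\frac{\alpha\ln(1+\delta)-\ln(1+\alpha\delta)}{2(\alpha-1)},\qquad\rho_1(\delta)=\frac12\Big(\ln(1+\delta)-\frac\delta{1+\delta}\Big).$$
Both are asymptotic to $\frac12\ln\delta$ as $\delta\to\infty$. $\square$

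### C. Proof of Lemma 3

For diagonal $X\ge0$, put
$$\Phi(X)=\Big(H+\int\alpha(I+\alpha X)^{-1}\omega(d\alpha)\Big)^{-1}>0.$$
In each entry, $\Phi$ is continuous and nondecreasing, and $x/\Phi(x)$ increases strictly from $0$ to $\infty$. Hence $D$ is the unique fixed point, and $\Phi^j(X)\to D$ for every diagonal $X\ge0$. For $q=\phi_D$ we have $g_D=0$, so (8) shows that $\phi_D$ solves (10).

Let $q$ be any solution, defined at every point by (10). The convex function $g_0$ has an affine minorant. Inserting it into (8) with $X=0$ gives
$$0\le\mathcal R_\alpha(n_u\|q*\phi_I)\le c(1+\alpha)(1+\|u\|^2).$$
Thus $q>0$ everywhere, and every term of (8) is $\omega$-integrable. For each diagonal $X\ge0$, equation (10) becomes
$$f_{\Phi(X)}(u)=c_X+\int\mathcal M_{1-\alpha}[g_X(\alpha V_\alpha u+\eta_\alpha)]\,\omega(d\alpha).\tag{28}$$
We show in four steps that $f=f_D$ is constant.

*Step 1: $f$ is convex.* By Lemma 1, (7) and (28), convexity passes from $g_X$ to $f_{\Phi(X)}$ and then to $g_{\Phi(X)}$. Starting from $g_0$, every $f_{\Phi^j(0)}$ with $j\ge1$ is convex. Their pointwise limit is $f$.

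*Step 2: $f$ grows more slowly than any positive quadratic.* The divergences are nonnegative, so $f_{H^{-1}}$ is bounded above. By (7) and (28), if $f_X$ is bounded above, then so is $f_{\Phi(X)}$. Since $\Phi^j(H^{-1})\to D$ and $f-f_X=\frac12u^T(D^{-1}-X^{-1})u+c$, the nonincreasing function
$$J(\epsilon)=\max\Big\{0,\ \sup_u\big(f(u)-\tfrac\epsilon2\|u\|^2\big)\Big\}$$
is finite for every $\epsilon>0$.

*Step 3: $f$ grows at most linearly.* Take $X=D$ from now on. Let $\delta=\|D\|$ and
$$\Lambda_\alpha=\alpha BV_\alpha=\alpha D(I+\alpha D)^{-1}.$$
Then $\|\Lambda_\alpha\|=\alpha\delta/(1+\alpha\delta)$. The equation for the largest entry of $D$ gives $\int\|\Lambda_\alpha\|\,\omega(d\alpha)<1$. Since $\omega$ is finite, we can choose $l,\theta\in(0,1)$ such that
$$l_\alpha=\max\{l,\|\Lambda_\alpha\|\}\in[l,1]\qquad\text{satisfies}\qquad\int l_\alpha\,\omega(d\alpha)\le\theta.\tag{29}$$

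From $\mathcal M_{1-\alpha}\le\mathcal M_1$, (7) and (28),
$$f(u)\le c_D+\int\mathcal M_1[f(\Lambda_\alpha u+\zeta_\alpha)]\,\omega(d\alpha),\qquad\zeta_\alpha=B\eta_\alpha+\xi.\tag{30}$$
The covariance of $\zeta_\alpha$ is at most $B(I+D)B+B=D\le\delta I$. So for $0<\epsilon'\le(1-\theta)/\delta$, Gaussian integration gives
$$\mathcal M_1\big[\tfrac{\epsilon'}2\|w+\zeta_\alpha\|^2\big]\le\frac{\epsilon'}{2\theta}\|w\|^2+\frac r2\ln\frac1\theta.$$

Let $0<\epsilon\le\epsilon_0=l(1-\theta)/\delta$. Inside the integral in (30), use $f\le J(\epsilon')+\frac{\epsilon'}2\|\cdot\|^2$ with $\epsilon'=\epsilon/l_\alpha$. By (29), the resulting coefficient of $\|u\|^2$ is at most $\frac\epsilon{2\theta}\int l_\alpha\,\omega(d\alpha)\le\frac\epsilon2$. Therefore
$$J(\epsilon)\le c_1+\int J(\epsilon/l_\alpha)\,\omega(d\alpha),\tag{31}$$
with $c_1\ge0$ independent of $\epsilon$.

Put $J^*(\epsilon)=\sup\{yJ(y):\epsilon\le y\le\epsilon_0/l\}$, which is finite by Step 2. For $y\in[\epsilon,\epsilon_0]$, we have $yJ(y/l_\alpha)\le l_\alpha J^*(\epsilon)$. Then (31) gives $yJ(y)\le c_1\epsilon_0+\theta J^*(\epsilon)$. It follows that
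$$J^*(\epsilon)\le c_2=\max\{J^*(\epsilon_0),\ c_1\epsilon_0/(1-\theta)\}$$
for all $\epsilon\le\epsilon_0$. Taking $\epsilon=1/\|u\|$ yields $f(u)\le(c_2+\frac12)\|u\|$ whenever $\|u\|\ge1/\epsilon_0$.

*Step 4: $f$ is constant.* Each subgradient of $f$ defines an affine minorant, so by Step 3 its norm is at most $c_2+\frac12$. Thus $f$ has a finite Lipschitz constant $\mathrm{Lip}(f)$. Since $\mathcal M_t$ is monotone and commutes with adding constants, (7), (28) and (29) give
$$\mathrm{Lip}(f)\le\mathrm{Lip}(f)\int\|\Lambda_\alpha\|\,\omega(d\alpha)\le\theta\,\mathrm{Lip}(f).$$
Hence $f$ is constant. Both $q$ and $\phi_D$ integrate to one, so $q=\phi_D$. $\square$

### D. Proof of Lemma 4

Fix $w$, and let $\tilde{\mathbb E}$ denote expectation under the density proportional to $\exp\{tf(w+\zeta)-\zeta^2/(2v)\}$. The growth bound on $f'$ justifies differentiation under the integral and integration by parts. These give
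$$\frac d{dw}\mathcal M_t[f(w+\zeta)]=\tilde{\mathbb E}f'(w+\zeta),\qquad\tilde{\mathbb E}\zeta^2=v+tv\,\tilde{\mathbb E}[\zeta f'(w+\zeta)].$$

Let $y=(\tilde{\mathbb E}\zeta^2)^{1/2}$. Since $|f'(w+\zeta)|\le2+|w|^s+|\zeta|^s$,
$$y^2\le v+tvy(2+|w|^s+y^s).$$
If $y\ge1$, divide by $y$ and use $tvy^s\le tv\sqrt y\le(y+t^2v^2)/2$. In all cases we obtain $y\le c\max\{1,|w|\}^s$ with $c\ge1$.

For $|w|\le1$,
$$\tilde{\mathbb E}\big||w+\zeta|^s-|w|^s\big|\le\tilde{\mathbb E}|\zeta|^s\le y^s\le c.$$
For $|w|>1$, the inequality $|x^s-1|\le|x-1|$ for $x\ge0$ bounds the same expectation by $|w|^{s-1}y\le c|w|^{2s-1}\le c$. Hence $\big|\tilde{\mathbb E}f'(w+\zeta)-\tau|w|^s\big|\le a+c\tau$. $\square$

### E. Proof of Lemma 5

By detectability, there are $L$, $X>0$ and $\theta_0<1$ with $(A-LC)X(A-LC)^T\le\theta_0X$. Put $|P|_*=\|X^{-1/2}PX^{-1/2}\|$, and choose $\epsilon>0$ with $\theta=(1+\epsilon)\theta_0<1$. Writing $A=(A-LC)+LC$ gives
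$$AP'A^T\le(1+\epsilon)(A-LC)P(A-LC)^T+(1+\epsilon^{-1})LCP'C^TL^T.$$
The first term is at most $\theta|P|_*X$, and the second is at most $(1+\epsilon^{-1})c_0LL^T$. $\square$
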